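# Which Anomalies Survive Model Fitting? Detection Thresholds for Arbitrary Subgraphs in Inhomogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to look for an anomaly in a network is to fit a model and inspect the residuals, but the fit absorbs part of the anomaly. We determine which anomalies remain detectable when the background is an unknown low-rank model and the anomaly is an arbitrary weighted graph. To each anomaly we attach an *effective clique size* $\lambda$, built from five counts of short walks, three of which are egonet counts. For every anomaly on at most $n^{3/4-\epsilon}$ of the $n$ nodes, and for many larger ones, we prove matching bounds. One polynomial-time test, which knows neither the background nor the anomaly, succeeds when $\lambda\gg\sqrt n\log^2n$. No polynomial of degree $o(\log^2 n)$ succeeds when $\lambda\le n^{1/2-\epsilon}$. None of the five counts can be omitted. For subgraphs planted in dense networks we also find the threshold for computationally unrestricted tests. It shows that fitting makes forests undetectable and creates statistical–computational gaps for subgraphs of bounded density.

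## 1 Introduction

An anomaly in a network is a set of edges that the background model does not explain. Bhadra and Sengupta (2018) detect anomalous cliques by fitting a low-rank model and comparing each egonet, the subgraph on the neighbors of a node, with the fit. They end by asking whether this principle extends to dense subgraphs, stars, chains and other anomalies. We ask which anomalies can be detected at all once the model must be fitted, and which statistics are needed to detect them.

We formulate the problem as follows. Fix an integer $d\ge1$ and a small constant $\kappa>0$. Let $\mathcal P$ be the class of symmetric $n\times n$ matrices of rank $d$ with entries in $[\kappa,1-\kappa]$ and $d$th singular value at least $\kappa n$. It contains the well-conditioned Chung–Lu models, blockmodels and random dot product graphs with comparable edge probabilities. Let $\rho\in(0,1]$ be a sparsity parameter with $n\rho\gg\log n$.

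An *anomaly* is a symmetric matrix $H\in[0,1]^{n\times n}$ with zero diagonal. Its nonzero rows form a set $S$ of size $k$. The adjacency matrix $A$ has independent entries above the diagonal, and we test

$$
\begin{aligned}
H_0:&\ A_{ij}\sim\text{Bernoulli}(\rho P_{ij})\ \text{ for some }P\in\mathcal P,\\
H_1:&\ A_{ij}\sim\text{Bernoulli}(\rho Q_{ij}),\quad Q_{ij}=P_{ij}+(1-P_{ij})H_{\pi(i)\pi(j)},\\
&\ \text{for some }P\in\mathcal P\text{ and some permutation }\pi .
\end{aligned}
$$

If $\rho=1$ and $H$ is a graph, a copy of $H$ is planted in the network. Fractional weights give soft anomalies. For $\rho<1$, every edge, planted or not, is retained with probability $\rho$. A test is *consistent* if both error probabilities tend to zero uniformly over $P$ and $\pi$.

The case of a known Erdős–Rényi background is well understood. Following work on cliques (Alon et al., 1998) and dense subgraphs (Arias-Castro and Verzelen, 2014), Yu et al. (2024) showed that star counts are the optimal constant-degree polynomials for every subgraph planted in a dense graph. Elimelech and Huleihel (2025) found the statistical and low-degree thresholds in that setting. Efficient detection there depends only on the number of edges and the maximum degree of $H$. Bangachev and Bresler (2025) study the analogous question for blockmodels.

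Less is known when the background must be fitted. Bogerd et al. (2021) analyze exhaustive scans for a planted community. The closest work is that of Jin et al. (2023), who test a Chung–Lu model against one small community. They observe that matching expected degrees defeats degree-based tests, and they prove that the signed four-cycle count of Jin et al. (2021) is low-degree optimal over a wide range. They allow more degree heterogeneity than we do, but treat only this one shape of anomaly. Our lower bounds use their idea of matching degrees.

The shape matters. A star with $n^{0.7}$ leaves is obvious in an Erdős–Rényi graph, yet a Chung–Lu fit explains it as a popular node. Now group its leaves into cliques of size $n^{0.35}$. The spectral norm, the codegrees and the total numbers of triangles and four-cycles of the anomaly all remain below the noise level. The egonet of the center nevertheless reveals it.

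Our main contribution is to show that five statistics suffice for all shapes, and that the egonet statistic is a necessary member of the list. Section 2 describes the test, and Section 3 states the results. Section 4 works through examples, and Section 5 discusses limitations. Proofs are in the appendix.

*Notations:* Limits are as $n\to\infty$, and $a_n\gg b_n$ means $b_n=o(a_n)$. The constant $\epsilon>0$ is fixed. Constants $C,c>0$ depend only on fixed parameters and may change between lines. For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $\sigma_d(M)$ for the $d$th singular value, and $\delta(M)$ for the largest row sum. A graph $F$ has $v(F)$ vertices and $e(F)$ edges.

## 2 The residual walk method

In units of the noise, the anomaly has size $W=\sqrt\rho\,H$. Define its **effective clique size**

$$
\lambda=\max\Big\{\max_{i\ne j}(W^2)_{ij},\ \max_{i,j}(W^3)_{ij}^{1/2},\ \max_i(W^4)_{ii}^{1/3},\ (\operatorname{tr}W^3)^{1/3},\ (\operatorname{tr}W^4)^{1/4}\Big\}.\tag{1}
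$$

Each count is a sum over walks. Its *order* $m$ is the number of vertices summed over, so the five orders are $1,2,3,3,4$. A planted $k$-clique with $\rho=1$ has $\lambda\sim k$.

The first three counts describe egonets.

- $(W^2)_{ij}$ measures the overlap of the egonets of $i$ and $j$.
- $(W^3)_{ij}$ counts the edges between these egonets. For $i=j$ it is twice the egonet degree used by Bhadra and Sengupta.
- $(W^4)_{ii}$ is the sum, over all nodes, of the squared number of links into the egonet of $i$.

The same walk sum of order $m$, computed from pure noise, has size about $n^{m/2}$. This suggests the threshold $\lambda\approx\sqrt n$. Algorithm 1 estimates the five counts from residuals. It colors the nodes at random, as in Alon et al. (1995), so that the steps of a walk use independent edges.

> **Algorithm 1 (Residual walk test).** *Input:* $A,d,\kappa,\rho$. Set $\tau=\sqrt n\log^2n$. Repeat $\lceil\log n\rceil$ times:
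>
> 1. Assign each node independently and uniformly to one of $V_0,V_1,V_2,V_3,I,J$.
> 2. For $x<y$ outside $I\cup J$, compute $\widehat P_{xy}$ by (2) and set $R_{xy}=R_{yx}=(A_{xy}-\widehat P_{xy})/\sqrt\rho$. Let $R_{ab}$ be the block $V_a\times V_b$.
> 3. Compute $T_1=R_{01}R_{10}$, $\ T_2=R_{01}R_{12}R_{20}$ and $T_3=R_{01}R_{12}R_{23}R_{30}$.
> 4. Reject $H_0$ if $\operatorname{tr}T_2>\tau^3$ or $\operatorname{tr}T_3>\tau^4$.
> 5. If $\rho\ge n^{-1/2}$, also reject if $\max_{i\ne j}(T_1)_{ij}>\tau$, $\ \max_{i,j}(T_2)_{ij}>\tau^2$ or $\max_i(T_3)_{ii}>\tau^3$.

Each round needs one singular value decomposition and a bounded number of matrix products.

### 2.1 Estimation of $P$

Let $\widehat U_J$ and $\widehat U_I$ contain the top $d$ left and right singular vectors of $A_{JI}$, with every row of norm above $K_0/\sqrt n$ set to zero, where $K_0=100\sqrt d/\kappa$. We estimate $\rho P_{xy}$ by

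$$
\widehat P_{xy}=A_{xI}\widehat U_I\,\big(\widehat U_J^\top A_{JI}\widehat U_I\big)^{-1}\,\widehat U_J^\top A_{Jy}.\tag{2}
$$

A round is skipped if the inverse does not exist. Formula (2) completes a held-out block from its margins, as do the estimator of Cai et al. (2016) and the node-based estimator of Bhadra and Sengupta. The anomaly biases it, and Lemma 6.4 bounds the error entry by entry.

## 3 Theoretical results

For the lower bounds, fix a positive definite $d\times d$ matrix $\Omega$ with entries in $(0,1)$. Let $P^*$ be the blockmodel with matrix $\Omega$ and $d$ communities of equal size, up to rounding. We assume that $\kappa$ is small enough that $P^*$ has entries in $[2\kappa,1-2\kappa]$ and $\sigma_d(P^*)\ge2\kappa n$. Let $\mathbb P_0$ be the null law with $P=P^*$.

### 3.1 Efficient tests

**Theorem 3.1 (Detection).** *Suppose that $k=o(n)$ and*
$$\lambda\gg\sqrt n\log^2n+\delta(W)^2/n .$$
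*Then Algorithm 1 is consistent.*

**Theorem 3.2 (Low-degree lower bound).** *Suppose that $k\le n^{1-\epsilon}$ and*
$$\lambda+\delta(W)^2/n\le n^{1/2-\epsilon}.$$
*Then there is a mixture $\mathbb P_1$ of laws in $H_1$ such that, for any $D=o(\log^2n)$, uniformly over polynomials $f$ of degree at most $D$,*
$$|\mathbb E_1f(A)-\mathbb E_0f(A)|\le o(1)\sqrt{\operatorname{Var}_0f(A)} .$$

The two theorems match whenever $k\le n^{1-\epsilon}$ and $\delta(W)\le n^{3/4-\epsilon}$. Since $\delta(W)\le k\sqrt\rho$, this covers every anomaly on at most $n^{3/4-\epsilon}$ nodes. For $\rho\le n^{-1/2}$ it covers every anomaly on at most $n^{1-\epsilon}$ nodes.

Theorem 3.2 is an unconditional statement about polynomials. Such bounds are standard evidence against polynomial-time tests (Hopkins, 2018; Kunisky et al., 2019), but they do not prove that none exists. The range of $D$ cannot be extended to all $D=O(\log^2n)$, because signed clique counts of that degree detect planted cliques far below $\sqrt n$.

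The proof explains why five counts are enough. The background can be adjusted so that the anomaly leaves all expected degrees unchanged. Every signed subgraph count then reduces to counts of multigraphs with minimum degree two. Such graphs can be assembled from cycles and paths, and each cycle or path costs about $\lambda$ per new vertex.

### 3.2 Unrestricted tests

Now let $\rho=1$ and let $H$ be a graph. Let $c_{ij}$ be the number of common neighbors of $i$ and $j$ in $H$, and define

$$
\mu=\max_{\mathcal U\ne\emptyset}\frac{e(H[\mathcal U])}{|\mathcal U|},\qquad
\nu=\max_{\mathcal U\ne\emptyset}\frac1{|\mathcal U|}\sum_{i\ne j\in\mathcal U}c_{ij}^2 .
$$

**Theorem 3.3 (Statistical threshold).** *Suppose that $k\le n^{1-\epsilon}$ and $k\,\delta(H)^3\le n^{3-\epsilon}$; both hold if $k\le n^{3/4-\epsilon}$. There are constants $C_1,c_1>0$ with the following properties.*

*(a) If $\mu\ge C_1\log n$ or $\nu\ge C_1n\log n$, there is a consistent test, which depends on $H$.*

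*(b) If $\mu\le c_1\log n$ and $\nu\le n^{1-\epsilon}$, some mixture of laws in $H_1$ is within total variation distance $o(1)$ of $\mathbb P_0$. Hence the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

**Remark 3.1.** Some restriction on $\delta(W)$ is necessary in Theorem 3.1. A star with $n^{0.8}$ leaves has $\lambda\asymp n^{8/15}$, yet it is undetectable. Indeed, the proof of Theorem 3.3(b) uses the condition on $k\delta(H)^3$ only when it has at least two hubs to handle.

### 3.3 Summary

Table 1 compares the conditions for detecting a subgraph planted in a dense network. Thresholds that are powers of $n$ are given up to factors $n^{\epsilon}$.

| Background | Efficient tests | Unrestricted tests |
|---|---|---|
| Known Erdős–Rényi (Elimelech and Huleihel, 2025) | $e(H)+\delta(H)^2\gtrsim n$ | $\mu\gtrsim\log n$ or $e(H)+\delta(H)^2\gtrsim n$ |
| Unknown, rank $d$ (this paper) | $\lambda\gtrsim\sqrt n$ | $\mu\gtrsim\log n$ or $\nu\gtrsim n$ |

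*Table 1: Detection thresholds. Necessity in the middle column is in the low-degree sense.*

## 4 Case studies

The examples in this section are analytic and have $\rho=1$.

**Stars and chains.** A forest has $\mu<1$ and $c_{ij}\le1$, so $\nu\le k$. By Theorem 3.3(b), no forest on at most $n^{3/4-\epsilon}$ nodes can be detected by any test. The principle of fitting and inspecting residuals therefore does not extend to these stars and chains.

**Each count is needed.** Table 2 lists five graphs, each on $\Theta(n^{0.7})$ nodes, with the exponents of $n$ in the five terms of (1). A dash means that the count is zero. Exactly one exponent in each row exceeds $1/2$. Theorem 3.1 detects all five graphs, so a formula missing any one term would give the wrong threshold. In the second row, the decisive entry is the egonet degree of the added node.

| Anomaly | $(W^2)_{ij}$ | $(W^3)_{ij}$ | $(W^4)_{ii}$ | $\operatorname{tr}W^3$ | $\operatorname{tr}W^4$ |
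|---|---|---|---|---|---|
| $K_{2,s}$, $s=n^{0.7}$ | **.700** | .350 | .467 | – | .350 |
| Disjoint $K_s$, $s=n^{0.35}$, plus a node joined to all | .350 | **.525** | .467 | .467 | .438 |
| Disjoint $K_{s,s}$, $s=n^{0.42}$, plus a node joined to one side of each | .420 | .420 | **.513** | – | .490 |
| Disjoint $K_s$, $s=n^{0.42}$ | .420 | .420 | .420 | **.513** | .490 |
| Disjoint $K_{s,s}$, $s=n^{0.45}$ | .450 | .450 | .450 | – | **.513** |

*Table 2: Exponents of the five terms in (1).*

**A gap created by fitting.** Take $n^{0.14}$ nodes and give each pair of them its own $n^{0.45}$ common neighbors. Then $k\asymp n^{0.73}$, $\mu<2$, $\nu\gtrsim n^{1.04}$ and $\lambda\asymp n^{0.45}$. This graph is detectable by Theorem 3.3(a), but not by low-degree polynomials, by Theorem 3.2. With a known dense Erdős–Rényi background, graphs of bounded $\mu$ have no such gap (Elimelech and Huleihel, 2025).

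## 5 Discussion

With a known background, efficient tests need only the degrees of the anomaly. With a fitted background, degrees can be explained away, and three egonet counts and two cycle counts take their place.

Our thresholds are worst-case over the background and the location of the anomaly, so particular instances may be easier. We have not treated localization, severe degree heterogeneity, or edges planted with probability one in a sparse background. The case $\delta(W)^2/n\gtrsim\max(\lambda,\sqrt n)$ also remains open. There the fit itself produces codegrees above the noise level, and these can cancel those of the anomaly.

## 6 Appendix

We use the following standard inequalities.

**Lemma 6.1 (Bernstein; Tropp, 2012).** *Let $X_s$ be independent centered $a\times b$ matrices with $\|X_s\|\le\beta$. Suppose that $\sum\mathbb EX_sX_s^\top$ and $\sum\mathbb EX_s^\top X_s$ have norm at most $v$. Then $\mathbb P(\|\sum X_s\|\ge x)\le(a+b)\exp\{-x^2/(2v+2\beta x/3)\}$.*

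**Lemma 6.2 (Hoeffding; Hanson–Wright, see Rudelson and Vershynin, 2013).** *Let $\xi$ have independent centered entries in $[-1,1]$. For a vector $b$ and a matrix $G$ with zero diagonal,*
$$\mathbb P(|b^\top\xi|\ge x)\le2e^{-x^2/2\|b\|^2},\qquad \mathbb P(|\xi^\top G\xi|\ge x)\le2e^{-c\min(x^2/\|G\|_F^2,\ x/\|G\|)}.$$

### 6.1 Preliminary lemmas

Let $w_x$ be the row sums of $W$ and $\bar w$ their average. From (1), $\|W\|\le\lambda\le k$ and $\|W^ae_i\|\le\lambda^{a-1/2}$ for $a\ge2$. Consequently

$$
(W^{m+1})_{ij}\le\lambda^m\quad(m\ge2,\text{ or }m=1\text{ and }i\ne j),\qquad \operatorname{tr}W^\ell\le\lambda^\ell\quad(\ell\ge3),\qquad \bar w\le\frac kn\lambda.\tag{3}
$$

Put $u=\mathbf 1/\sqrt n$ and $\Pi=uu^\top$. For $t\ge0$ define

$$
N=W\Pi+\Pi W+t\Pi,\qquad M=W+N,\qquad\text{so that}\quad N_{xy}=(w_x+w_y+t)/n.
$$

**Lemma 6.3.** *Let $L\ge\lambda$ and $\max\{k/n,\ L/n,\ t/L,\ \delta(W)^2/(nL)\}\le\eta\le1$. For all $\ell\ge2$ and all $i,j$,*
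$$(M^\ell-W^\ell)_{ij}\le4^\ell\eta L^{\ell-1},\qquad\operatorname{tr}(M^\ell-W^\ell)\le4^\ell\eta L^\ell.$$

*Proof.* We have $(W^au)_i\le\sqrt\eta\,L^{a-1/2}$ for every $a\ge0$. For $a=0$ and $a=1$ this is a hypothesis. For $a\ge2$ it holds because $W^ae_i$ has at most $k$ nonzero entries and norm at most $L^{a-1/2}$. Similarly, $u^\top W^au\le\eta L^a$ for $a\ge1$.

Expand $M^\ell$ into $4^\ell$ products. Each has total degree $\ell$ in $W$ and $t$, and each except $W^\ell$ contains $\Pi$. The $(i,j)$ entry of such a product consists of two end factors $(W^au)_i$ and $(W^{a'}u)_j$, multiplied by factors $t$ and $u^\top W^{a''}u$. It is therefore at most $\eta L^{\ell-1}$. The trace consists only of factors of the last two kinds, and at least one of them supplies an $\eta$. ∎

For the next two lemmas, relabel so that $\pi$ is the identity, and take $W=0$ and $Q=P$ under $H_0$. Write $B=\sqrt\rho\,(Q-P)$ and $Z=(A-\rho Q)/\sqrt\rho$. Then $\kappa W\le B\le W$ entrywise. Above the diagonal, the entries of $Z$ are independent and centered, have variance at most $1$, and are bounded by $\rho^{-1/2}$.

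**Lemma 6.4.** *Let $k=o(n)$ and $t=\sqrt{n\log n}+\bar w$. In each round, with probability $1-O(1/n)$,*
$$|\widehat P_{xy}-\rho P_{xy}|\le C\sqrt\rho\,N_{xy}\qquad\text{for all }x,y\notin I\cup J.$$
*This event depends only on the coloring and the edges meeting $I\cup J$.*

*Proof.* Let $P=US_PU^\top$ be the rank-$d$ spectral decomposition. The rows of $U=PUS_P^{-1}$ have norm at most $1/(\kappa\sqrt n)$. By Hoeffding's inequality, all eigenvalues of $U_I^\top U_I$ and $U_J^\top U_J$ are at least $1/7$, so $\sigma_d(P_{JI})\ge\kappa n/7$. By Lemma 6.1, $\|Z_{JI}\|\le C\sqrt{n\log n}$. Hence $\|A_{JI}/\rho-P_{JI}\|\le k+C\sqrt{n\log n/\rho}=o(n)$.

Let $G=\widehat U_J^\top P_{JI}\widehat U_I$. With untrimmed singular vectors, Weyl's inequality would give $\sigma_d(G)\ge\kappa n/7-o(n)$. Trimming removes at most $dn/K_0^2$ rows on each side, so it changes $G$ by at most $2n\sqrt d/K_0$ in norm. Thus $\sigma_d(G)\ge\kappa n/10$.

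Since $G=(\widehat U_J^\top U_J)S_P(U_I^\top\widehat U_I)$ is invertible, so are its three $d\times d$ factors. This gives the exact identity
$$P_{xy}=(P_{xI}\widehat U_I)\,G^{-1}\,(\widehat U_J^\top P_{Jy}).$$
The three factors here have norms at most $\sqrt n$, $C/n$ and $\sqrt n$.

The estimate $\widehat P_{xy}/\rho$ is the same expression with $P+(B+Z)/\sqrt\rho$ in place of $P$. The bound on the rows of $\widehat U_I$ and $\widehat U_J$, together with Lemma 6.1 applied conditionally on $A_{JI}$, gives
$$\|(B+Z)_{xI}\widehat U_I\|\le C\frac{w_x+t}{\sqrt n},\qquad \|\widehat U_J^\top(B+Z)_{Jy}\|\le C\frac{w_y+t}{\sqrt n},$$
$$\|\widehat U_J^\top(B+Z)_{JI}\widehat U_I\|\le K_0^2\bar w+\|Z_{JI}\|\le Ct.$$
Relative to the norm bounds above, each factor is therefore perturbed by $O(N_{xy}/\sqrt\rho)=o(1)$. Hence $|\widehat P_{xy}/\rho-P_{xy}|\le CN_{xy}/\sqrt\rho$. ∎

Condition on the coloring and on the edges meeting $I\cup J$. On the event of Lemma 6.4,

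$$
R=\bar R+Z,\qquad\text{where }\bar R\text{ is fixed and }|\bar R-B|\le CN\text{ entrywise}.\tag{4}
$$

**Lemma 6.5.** *Let $T$ be an entry or trace of order $m$ used in Algorithm 1. Its conditional mean is its value at $\bar R$. If $\bar R$ has entries $O(1)$ and blocks of norm $O(L)$, where $L\ge\sqrt n$, then its conditional variance is $O(nL^{2m-2})$.*

*Proof.* Substitute $\bar R+Z$ for each factor and expand. Different steps of the walk use different blocks, or different rows in the case of $T_1$. So each term containing $Z$ is a centered multilinear form, and its variance is at most the sum of its squared coefficients.

Cut the walk at the steps that use $Z$, treating the two ends of a rooted walk as separate roots. The sum of squared coefficients factorizes over the resulting segments.

- A segment with no root and $s$ summed vertices contributes the squared Frobenius norm of a product of $s-1$ blocks, which is $O(nL^{2s-2})$.
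- A segment with a root and $s\ge1$ summed vertices contributes the squared norm of a row times $s-1$ blocks, which is again $O(nL^{2s-2})$.
- A root alone contributes $1$.

The values of $s$ add up to $m$, and $n\le L^2$. The bound follows. ∎

### 6.2 Proof of Theorem 3.1

#### Under $H_0$

Here $t=\sqrt{n\log n}$ and $|\bar R_{xy}|\le Ct/n$.

**Bounding the traces:** A trace of order $m\ge3$ has mean $O(t^m)$. By Lemma 6.5 with $L=t$, its variance is $O(t^{2m})$. It exceeds $\tau^m$ with probability $O(\log^{-9}n)$.

**Bounding the entries:** Let $\rho\ge n^{-1/2}$ and put $|v|_*=\|v\|_2+n^{1/4}\|v\|_\infty$. With probability $1-O(1/n)$ all degrees are at most $2n\rho$, and then each column of $R$ has $|\cdot|_*\le C\sqrt n$. Let $v$ be independent of a row $r$ of a block of $R$. By (4) and Lemma 6.1,
$$|r^\top v|\le C|v|_*\log n\quad\text{with probability }1-O(n^{-4}).$$
Also $|v|_*\le2\sqrt n\|v\|_\infty$ for every $v$. Start from column $j$ of the last factor of $T_m$ and multiply by the other factors in turn. With probability $1-O(1/n)$, every tested entry of $T_m$ is at most $(C\sqrt n\log n)^m<\tau^m$.

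A union bound over the rounds shows that the type-I error tends to zero.

#### Under $H_1$

Fix an entry or trace, of order $m$, that attains the maximum in (1). If $\rho<n^{-1/2}$ it must be a trace, because
$$(W^{m+1})_{ij}\le\|We_i\|\,\|W\|^{m-1}\|We_j\|\le k\rho\lambda^{m-1}<\lambda^m.$$

**Finding a good coloring:** The walks in the chosen count have total weight $\lambda^m$. Call a walk degenerate if it repeats a vertex, other than the common endpoint of a closed walk. In the five counts, degenerate walks have weight at most
$$0,\qquad 2\delta(W),\qquad 2\delta(W)^2,\qquad 0,\qquad 2\sum_xw_x^2\le2k\lambda^2,$$
respectively. Each is $o(\lambda^m)$ by hypothesis.

A nondegenerate walk has at most four vertices. It receives the colors required by the corresponding statistic with probability at least $6^{-4}$. The total weight $X$ of correctly colored walks thus satisfies $X\le\lambda^m$ and $\mathbb EX\ge2c\lambda^m$ for a constant $c>0$. Hence $\mathbb P(X\ge c\lambda^m)\ge c$, and with probability $1-o(1)$ this happens in some round. Take the first such round. It is determined by the colorings alone, and (4) holds in it with probability $1-O(\log n/n)$.

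**Lower bound on the statistic:** Evaluated at $B$, the statistic is at least $\kappa^4c\lambda^m$. By (3) and the hypotheses, Lemma 6.3 applies with $L=\lambda$ and $\eta=o(1)$. By (4), replacing $B$ with $\bar R$ changes the statistic by at most a constant times the corresponding entry or trace of $M^\ell-W^\ell$, where $\ell$ is the length of the walk. This change is $o(\lambda^m)$.

The entries of $\bar R$ are bounded, and its blocks have norm at most $C\|M\|\le C\lambda$. By Lemma 6.5, the variance is $O(n\lambda^{2m-2})=o(\lambda^{2m})$. Since $\lambda\gg\tau$, Chebyshev's inequality shows that the test rejects with probability $1-o(1)$. ∎

### 6.3 Proof of Theorem 3.2

**Perturbing the background:** Let $x_1,\dots,x_d\in\mathbb R^d$ have Gram matrix $\Omega$, and put $p=\Omega_{11}$. Choose $y$ orthogonal to $x_2,\dots,x_d$ with $\langle y,x_1\rangle=1$, and put $\gamma=\|y\|^2$. Give node $i$ of the first community the latent position $x_1+z_iy$, and leave the other nodes unchanged. Inside the first community,

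$$
P_{ij}=p+z_i+z_j+\gamma z_iz_j,\tag{5}
$$

and all other entries equal those of $P^*$. If $\|z\|_\infty=o(1)$, then $P\in\mathcal P$.

Both lower bounds place $H$ in the first community, choose $z$, and permute that community uniformly at random. This defines a mixture $\mathbb P_1$ of laws in $H_1$. All other edges are independent of this community and have the same law under $\mathbb P_0$ and $\mathbb P_1$, so we discard them. **In this subsection and in Section 6.5, $n$ denotes the size of the first community.** The hypotheses are unchanged up to constant factors.

**Matching the degrees:** Let $h_i$ be the row sums of $H$, and let bars denote averages. Put $a_i=(h_i+\bar h)/n\le2k/n$. By (5),
$$\sum_{j\ne i}(Q_{ij}-p)=n\big(z_i+\bar z-f_i(z)\big),$$
where
$$nf_i(z)=-(1-p)h_i+2z_i+\sum_jH_{ij}(z_i+z_j)-\gamma z_i\sum_{j\ne i}(1-H_{ij})z_j .$$
On the box $\{z:|z_i|\le4a_i\text{ for all }i\}$ we have $|f_i|\le2a_i$ for large $n$. Hence $|\bar f|/2\le\bar a\le2a_i$. The map $z\mapsto f(z)-\tfrac12\bar f(z)\mathbf 1$ therefore preserves the box, and by Brouwer's theorem it has a fixed point. At that point $z_i+\bar z=f_i(z)$ for all $i$. We use this $z$.

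Let $\sigma^2=\rho p(1-\rho p)$, and put $\Delta_{ij}=\rho(Q_{ij}-p)/\sigma$ for $i\ne j$ and $\Delta_{ii}=0$. Then

$$
\Delta\mathbf 1=0,\qquad|\Delta|\le CM',\qquad\text{where }M'=M/2\text{ and }t=\bar w.\tag{6}
$$

Set $L=n^{1/2-\epsilon/4}$. For large $n$ we have $k\le L^2$, and Lemma 6.3 applies with $\eta=1$. Together with (3), it gives

$$
(M'^{\,m+1})_{ij}\le(17L)^m\quad(m\ge2,\text{ or }m=1\text{ and }i\ne j),\qquad\operatorname{tr}M'^{\,\ell}\le(17L)^\ell\quad(\ell\ge3).\tag{7}
$$

With $\omega_x=1\{x\in S\}+3k/n$, we also have

$$
M'_{xy}\le\min(1,\omega_x),\qquad\sum_x\omega_x\le4L^2,\qquad\sum_{x,y}M'_{xy}=2n\bar w\le2L^3.\tag{8}
$$

For a loopless multigraph $F$ and a symmetric matrix $G$, define
$$\operatorname{inj}(F,G)=\sum_{\phi}\prod_{ab\in E(F)}G_{\phi(a)\phi(b)},$$
where $\phi$ ranges over the injections $V(F)\to[n]$.

**Lemma 6.6.** *Let $F$ be a simple graph, and let $\mathcal R\subseteq V(F)$ contain all vertices of degree at most one. Fix an injection of $\mathcal R$ into $[n]$. The sum, over its injective extensions to $V(F)$, of the product of $M'$ along the edges not inside $\mathcal R$ is at most $(17L)^{v(F)-|\mathcal R|}$.*

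*Proof.* We use an ear decomposition, arguing by induction on $v(F)-|\mathcal R|$. The case $\mathcal R=V(F)$ is trivial. Otherwise choose a vertex set $X$ in $F-\mathcal R$ as follows.

- If $F-\mathcal R$ has a cycle, take its vertices.
- Otherwise, if $F-\mathcal R$ has an isolated vertex, take that vertex. It has two distinct neighbors in $\mathcal R$.
- Otherwise take a path between two leaves of the forest $F-\mathcal R$. Each end has a neighbor in $\mathcal R$.

Apply the induction hypothesis to $\mathcal R\cup X$. In the remaining sum over the positions of $X$, keep only the edges of the cycle, or of the path together with its two attachments to $\mathcal R$. This is allowed because $M'\le1$. By (7), the sum is at most $(17L)^{|X|}$. When $|X|=1$, injectivity supplies the required condition $i\ne j$. ∎

**Lemma 6.7.** *If $F$ is a simple graph with $v$ vertices, $e$ edges and no isolated vertex, then $|\operatorname{inj}(F,\Delta)|\le C^e(17vL)^v$.*

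*Proof.* Suppose that a multigraph $F$ has a vertex $a$ of degree one, counting multiplicity, with neighbor $b$. Summing over $\phi(a)$ first and using $\Delta\mathbf 1=0$ gives
$$\operatorname{inj}(F,\Delta)=-\sum_{b'\in V(F)\setminus\{a,b\}}\operatorname{inj}(F-a+bb',\Delta).$$
This step removes one vertex and preserves the number of edges. It creates no isolated vertex and at most one new multiple pair, meaning a pair joined by two or more edges.

Iterating, $\operatorname{inj}(F,\Delta)$ is a signed sum of at most $v^v$ terms $\operatorname{inj}(F',\Delta)$. Each $F'$ has minimum degree at least two and, for some $r$, has $v-r$ vertices and at most $r$ multiple pairs.

By (6), it suffices to show that each component $F''$ of $F'$, with $v''$ vertices and $r''$ multiple pairs, satisfies
$$\operatorname{inj}(F'',M')\le(17L)^{v''+r''}.$$
If $v''=2$, then $r''=1$ and this follows from (8). If $v''\ge3$, let $\mathcal R$ be the set of vertices with only one neighbor. These vertices lie in distinct multiple pairs, so $|\mathcal R|\le r''$. For each $a\in\mathcal R$, bound one surplus copy of its edge by $\omega_{\phi(a)}$. Bound all other surplus copies by $1$. Applying Lemma 6.6 and then summing over the positions of $\mathcal R$ gives at most
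$$(4L^2)^{|\mathcal R|}(17L)^{v''-|\mathcal R|}\le(17L)^{v''+r''}.\qquad∎$$

**Conclusion:** The polynomials $\chi_F=\prod_{ij\in F}(A_{ij}-\rho p)/\sigma$, indexed by edge sets $F$, form an orthonormal basis under $\mathbb P_0$. If $F$ spans $v$ vertices, then
$$\mathbb E_1\chi_F=\frac{\operatorname{inj}(F,\Delta)}{n(n-1)\cdots(n-v+1)}.$$
If $e(F)\le D$, then $v\le2D$ and $e(F)\le\min(D,v^2)\le v\sqrt D$. There are at most $\exp(2v\sqrt D)$ such graphs on a given set of $v$ vertices. This follows from the bound $2^{v^2}$ when $v^2\le D$, and from $(\mathrm ev^2/D)^D$ otherwise. Lemma 6.7 now gives
$$\sum_{1\le e(F)\le D}(\mathbb E_1\chi_F)^2\le\sum_{v\ge2}\Big(\frac{C^{\sqrt D}D^2L^2}{n}\Big)^v=o(1),$$
because $L^2/n=n^{-\epsilon/2}$ and $C^{\sqrt D}D^2=n^{o(1)}$. The theorem follows by expanding the test polynomial in this basis and applying the Cauchy–Schwarz inequality. ∎

### 6.4 Proof of Theorem 3.3(a)

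If $\mu\ge C_1\log n$, reject when $A$ contains a copy of a subgraph $F\subseteq H$ attaining $\mu$. The test always rejects under $H_1$. For large $C_1$, its type-I error is at most $n^{v(F)}(1-\kappa)^{e(F)}=o(1)$.

We may therefore assume that $e(H)\le C_1k\log n=o(n)$ and $\nu\ge C_1n\log n$. Let $\mathcal U\subseteq S$ attain $\nu$. Put $s=|\mathcal U|$, let $\Gamma$ be the matrix $(c_{ij})_{i,j\in\mathcal U}$ with zero diagonal, and put $\Phi=\|\Gamma\|_F=\sqrt{\nu s}$. Note that $\Phi\gg s\log n$.

In each round of Algorithm 1, and for each injection $\psi:\mathcal U\to[n]$, compute
$$T(\psi)=\sum_{i,j\in\mathcal U:\ \psi(i),\psi(j)\in V_0}\Gamma_{ij}\,(T_1)_{\psi(i)\psi(j)}.$$
Reject if some $T(\psi)\ge\kappa^2\Phi^2/1000$.

Below, $\bar R$ and $Z$ are restricted to the rows $\psi(\mathcal U)\cap V_0$ and the columns $V_1$, and $\Gamma$ is restricted accordingly. Then

$$
T(\psi)=\langle\Gamma,\bar R\bar R^\top\rangle+2\langle\Gamma\bar R,Z\rangle+\langle\Gamma,ZZ^\top\rangle.\tag{9}
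$$

#### Under $H_0$

By (4), $\|\bar R\|_F^2\le Cs\log n$, so the first term of (9) is $o(\Phi^2)$. The third term is a quadratic form with zero diagonal, Frobenius norm at most $\sqrt n\,\Phi$ and spectral norm at most $\Phi$. By Lemma 6.2, the probability that $T(\psi)$ reaches the threshold is at most
$$2\exp\{-c\Phi^2/(s\log n)\}+2\exp\{-c\min(\Phi^2/n,\Phi)\}\le n^{-2s},$$
provided that $C_1$ is large. A union bound over the rounds and the at most $n^s$ injections completes this case.

#### Under $H_1$

Let $\psi$ be the true location. The quantity
$$X=\sum_{i,j\in\mathcal U\cap V_0}\Gamma_{ij}\sum_{x\in V_1}H_{ix}H_{jx}$$
is at most $\Phi^2$ and has mean $\Phi^2/216$. With probability $1-o(1)$, some round has $X\ge\Phi^2/432$. Take the first such round.

Since $\sum_xh_x=o(n)$, we have $t\sim\sqrt{n\log n}$, and direct multiplication gives
$$(HN+NH+N^2)_{ij}\le C(h_i+t)(h_j+t)/n.$$
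On $\mathcal U\times\mathcal U$, the right side has Frobenius norm
$$\frac Cn\sum_{i\in\mathcal U}(h_i+t)^2\le Cs\log n+\frac Cn\sqrt{s\,\delta(H)^3e(H)}=o(\Phi).$$
By (4), the first term of (9) is therefore at least $\kappa^2X-o(\Phi^2)$. Also $\|\bar R\|_F^2\le C(e(H)+s\log n)\le Cn$. The other two terms are thus centered with variance $O(n\Phi^2)=o(\Phi^4)$, and the test rejects with probability $1-o(1)$. ∎

### 6.5 Proof of Theorem 3.3(b)

We use the construction (5) with a different choice of $z$. Write $\Lambda$ for a quantity $C^{1+\mu}$, where $C$ may increase finitely many times. If $c_1$ is small enough, then $\Lambda\le n^{\epsilon/4}$ throughout.

**Choosing the hubs:** Let $b_0=n^{1/2-\epsilon/4}$. Start with the vertices of degree at least $b_0$ in $H$. Repeatedly add any vertex with more than $2\mu$ neighbors in the current set. The final set $\mathcal U$ spans at most $\mu|\mathcal U|$ edges, so its size has at most doubled. Call its members *hubs*. Their number satisfies
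$$r\le4e(H)/b_0\le\Lambda n^{1/2-3\epsilon/4}.$$
Let $\mathcal X$ be the set of the other $n_0=n-r$ vertices, including the isolated ones. Each has degree below $b_0$ and at most $2\mu$ hub neighbors.

By Markov's inequality, every nonempty set of hubs has a member whose degree within the set is at most $4\mu$ and whose squared codegrees within the set sum to at most $2\nu$. Removing such members one at a time, we can number the hubs so that each hub $j$ satisfies

$$
\sum_{i<j}H_{ij}\le4\mu,\qquad\sum_{i<j}c_{ij}^2\le2\nu.\tag{10}
$$

**Choosing the background:** Let $\alpha_i$ be the fraction of $\mathcal X$ adjacent in $H$ to hub $i$, and define $p_i$ by $p_i+(1-p_i)\alpha_i=p$. Set $z_i=p_i-p=O(\delta(H)/n)$ for hubs, and $z_x=0$ on $\mathcal X$.

The *column* of $x\in\mathcal X$ is its vector $y\in\{0,1\}^r$ of edges to the hubs. Its law is $q_x=\ell_xq_\emptyset$, where
$$q_\emptyset=\bigotimes_i\text{Bernoulli}(p_i),\qquad \ell_x(y)=\prod_{\text{hubs }i:\ H_{ix}=1}\frac{y_i}{p_i}\le\Lambda.$$
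The average $\bar q$ of these laws satisfies $\bar q\ge(1-k/n_0)q_\emptyset$. Each coordinate has mean $p$ under $\bar q$.

For $0\le j\le r$, define a law $\mathbb M_j$ as follows. Place hubs $1,\dots,j$ at distinct uniformly random nodes, and join them with probabilities $Q_{ii'}$. Give the other nodes independent columns, distributed as the first $j$ coordinates of $\bar q$. Include each remaining edge with probability $p$. Then $\mathbb M_0=\mathbb P_0$.

**Comparing $\mathbb P_1$ with $\mathbb M_r$:** Condition on the locations of the hubs. The second moment of the likelihood ratio is

$$
\mathbb E_\pi\Big[p^{-O(\pi)}\prod_{x\in\mathcal X}K(x,\pi x)\Big],\qquad K(x,x')=\sum_y\frac{q_x(y)q_{x'}(y)}{\bar q(y)}.\tag{11}
$$

Here $\pi$ is a uniform permutation of $\mathcal X$, and $O(\pi)$ is the number of edges of $H'=H[\mathcal X]$ that $\pi$ maps to edges of $H'$.

The matrix $K$ is positive semidefinite, with entries in $[0,\Lambda]$ and row averages $1$. If $x$ has no hub neighbor, then $K(x,x)\le(1-k/n_0)^{-1}$. The eigenvalues of $K/n_0$ are therefore $\theta_1=1$ and nonnegative numbers $\theta_2,\theta_3,\dots$ with sum $\theta\le\Lambda k/n=o(1)$.

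We claim that any $X,X'\subseteq\mathcal X$ of size $m=n_0-v$ satisfy

$$
\operatorname{per}K[X,X']\le m!\,\mathrm e^v/(1-\theta).\tag{12}
$$

The argument follows Anari et al. (2017) and Han and Niles-Weed (2024). Write $K(x,x')=\langle b_x,b_{x'}\rangle$, and let $\zeta$ be a standard complex Gaussian vector. By Wick's formula, the permanent equals
$$\mathbb E\prod_{x\in X}\langle\zeta,b_x\rangle\prod_{x\in X'}\overline{\langle\zeta,b_x\rangle}.$$
By the AM–GM inequality, each product has modulus at most $(G/m)^{m/2}$, where $G=\sum_{x\in\mathcal X}|\langle\zeta,b_x\rangle|^2$. Now $G/n_0$ is distributed as $\sum\theta_i\xi_i$, with independent standard exponential $\xi_i$. Hence
$$\mathbb E(G/n_0)^m=m!\sum_{m_1+m_2+\dots=m}\ \prod_i\theta_i^{m_i}\le m!\prod_{i\ge2}\frac1{1-\theta_i}\le\frac{m!}{1-\theta}.$$
Since $(n_0/m)^m\le\mathrm e^v$, this proves (12).

Expand $p^{-O(\pi)}=(1+(1/p-1))^{O(\pi)}$ over subsets $F$ of the preserved edges, and fix $\pi$ on the vertices of $F$. We have $e(F)\le\mu v(F)$ and $v(F)\le k=o(n)$. By (12), expression (11) is at most
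$$\frac1{1-\theta}\sum_{F\subseteq E(H')}\Big(\frac\Lambda n\Big)^{v(F)}\operatorname{inj}(F,H')\le\frac1{1-\theta}\exp\Big\{\sum_{F\ne\emptyset\text{ connected}}\Big(\frac\Lambda n\Big)^{v(F)}\operatorname{inj}(F,H')\Big\}.$$

A connected graph on $v\ge2$ vertices has at most $2e(H)b_0^{v-2}$ embeddings in $H'$, as one sees by following a spanning tree. There are at most $4^v$ unlabeled trees on $v$ vertices, and any $v$ vertices of $H'$ support at most $2^{\mu v}$ edge sets. So $H'$ has at most $\Lambda^ve(H)b_0^{v-2}$ connected subgraphs on $v$ vertices. The exponent above is thus at most
$$\sum_{v\ge2}e(H)^2b_0^{2v-4}(\Lambda/n)^v=\Big(\frac{\Lambda e(H)}n\Big)^2\sum_{v\ge2}(\Lambda n^{-\epsilon/2})^{v-2}=o(1).$$
Hence (11) equals $1+o(1)$, and $\operatorname{TV}(\mathbb P_1,\mathbb M_r)=o(1)$.

**Comparing $\mathbb M_j$ with $\mathbb M_{j-1}$:** Condition on the locations of the first $j-1$ hubs. Restrict $q_x$, $q_\emptyset$, $\bar q$ and $\ell_x$ to those coordinates. Under $\mathbb M_{j-1}$, the columns $Y_v$ of the other $m=n-j+1$ nodes are independent with law $\bar q$.

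Let $g$ be the density of $\bigotimes_{i<j}\text{Bernoulli}(Q_{ij})$ with respect to $\bar q$. Let $p+f(y)$ be the conditional probability, under the full column law $\bar q$, that coordinate $j$ equals one given the earlier coordinates $y$. Then $\mathbb Eg=1$ and $\mathbb Ef=0$. With $\sigma^2=p(1-p)$, the likelihood ratio is $m^{-1}\sum_vL_v$, where
$$L_v=g(Y_v)\prod_{x\ne v}\Big(1+\frac{f(Y_x)(A_{vx}-p)}{\sigma^2}\Big).$$
For $v\ne v'$, the products in $L_v$ and $L_{v'}$ share only the edge $vv'$. Integrating over the edges first gives

$$
\mathbb EL_v^2=\mathbb Eg^2\,\Big(1+\frac{\mathbb Ef^2}{\sigma^2}\Big)^{m-1},\qquad\mathbb EL_vL_{v'}=1+\frac{(\mathbb Egf)^2}{\sigma^2}.\tag{13}
$$

If $H_{ij}=0$, then $Q_{ij}-p_i=O(\delta(H)/n)$ by (5). We also have $\bar q\ge q_\emptyset/2$, $r\le\sqrt n$ and $\delta(H)\le n^{3/4}$. Together with (10), these give
$$\mathbb Eg^2\le2\prod_{i<j}\Big(1+\frac{(Q_{ij}-p_i)^2}{p_i(1-p_i)}\Big)\le2\exp\{C\mu+Cr\delta(H)^2/n^2\}\le\Lambda.$$

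Next, $Q_{jx}-p=(1-p_j)(H_{jx}-\alpha_j)$, and these numbers sum to zero over $x\in\mathcal X$. Therefore
$$\frac{f\bar q}{q_\emptyset}=\frac{1-p_j}{n_0}\sum_{x\in\mathcal X}(H_{jx}-\alpha_j)(\ell_x-1).$$
Under $q_\emptyset$,
$$0\le\mathbb E(\ell_x-1)(\ell_{x'}-1)=\prod_{i<j:\ H_{ix}H_{ix'}=1}p_i^{-1}-1\le\Lambda\sum_{i<j}H_{ix}H_{ix'}.$$
Treat the terms with $H_{jx}$ and with $\alpha_j$ separately. Using $\bar q\ge q_\emptyset/2$ and (10), we obtain
$$\mathbb Ef^2\le\frac\Lambda{n^2}\Big(\sum_{i<j}c_{ij}^2+\alpha_j^2\sum_{i<j}h_i^2\Big)\le\frac\Lambda{n^2}\Big(\nu+\frac{k\,\delta(H)^3}{n^2}\Big)\le\Lambda n^{-1-\epsilon}.$$

By (13) and the Cauchy–Schwarz inequality, the conditional $\chi^2$-divergence is at most $\Lambda/n$. Thus $\operatorname{TV}(\mathbb M_j,\mathbb M_{j-1})\le\Lambda/\sqrt n$.

**Conclusion:** By the triangle inequality,
$$\operatorname{TV}(\mathbb P_1,\mathbb P_0)\le o(1)+r\Lambda/\sqrt n\le o(1)+\Lambda n^{-3\epsilon/4}=o(1).\qquad∎$$
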